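# The Value of Sequential Screening for Treatment Assignment under Budget Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner who knows the population distribution can treat a fraction $c\le 1/2$ of households and has a fixed per capita budget for measuring their covariates. She may give one questionnaire to a random subsample, or interview households sequentially, letting each answer determine what is asked next. We find the largest factor by which interviews can multiply the best questionnaire's welfare gain over a lottery. When the covariates are independent and enter the conditional treatment effect additively, this factor is $\log_\varphi\log(1/c)+O(1)$, where $\varphi$ is the golden ratio. The base of the outer logarithm becomes $2$ when the additive terms are log-concave. It becomes $e$ when the effect is linear in jointly normal covariates with arbitrary correlation. The upper bounds are uniform in the number of covariates, their costs and the measurement budget. Matching lower bounds come from fixed sequences of pass-or-fail tests. If interactions or arbitrary dependence are allowed, the factor is unbounded at every $c$.

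## 1 Introduction

A targeted subsidy program pays for the subsidy and also for finding out who should receive it. Some household characteristics can be read from a register, while others require a long home visit. When only a small share of the population can be served, most of this information is collected from households that will get nothing. An agency could economize by asking cheap questions first, dropping unpromising applicants, and tailoring later questions to earlier answers. Such a procedure is harder to run than a single survey. This paper asks how much it can be worth.

The question arises from Bhattacharya and Dupas (2012), who study welfare-maximizing assignment when a fraction $c$ of the population can be treated. Their section 6 compares sets of covariates by adding measurement cost to treatment cost, and charges the former for every household. We keep their objective and their additional cost, but let measurement depend on what has been learned. In three standard models we determine, up to an additive constant, the largest possible ratio of the gain from sequential measurement to the gain from a single questionnaire. The ratio is bounded for each $c$, however many covariates there are and however their costs differ. It diverges doubly logarithmically as $c\to0$, with a leading constant that depends on the shape of the covariate distributions.

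Selection in stages has a long history in breeding and personnel testing, mainly for specified normal models; see Cochran (1951) and Cronbach and Gleser (1965). In resource allocation, Cai et al. (2020) and Cortes-Gomez et al. (2026) determine which applicants should receive an additional costly screen. Fischer-Abaigar et al. (2026) compare spending on prediction with spending on capacity. These works optimize a design within a given model, whereas we compare two kinds of design over a class of models.

Such a comparison is called an adaptivity gap (Dean, Goemans and Vondrák (2008)). Bradac, Singla and Zuzic (2019) show that the gap is $2$ for probing with a monotone submodular objective. Their result does not apply here, since our objective is an upper tail of a sum and our constraints hold on average across households. The closest result we know is that of Guha and Munagala (2008). They exhibit a gap of order $\sqrt n$ for choosing one of $n$ alternatives after costly tests in a general Bayesian model, which is the analog of $c^{-1/2}$. To our knowledge, neither the order nor the constant of the gap was known for additive or normal effects.

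Section 2 states the model and section 3 defines the rules being compared. Section 4 gives the results. Section 5 examines the conditions and the dual problem, and section 6 concludes. Proofs are in the appendix.

Throughout, $\log$ is the natural logarithm, $L:=\log(1/c)$, $\varphi:=(1+\sqrt5)/2$, and $\bar\Phi$ is the standard normal survival function.

## 2 Set-up

**The assignment problem:** A household has covariates $X=(X_1,\dots,X_d)$ and integrable potential outcomes $Y_1,Y_0$. The conditional average treatment effect is $\beta(X):=E(Y_1-Y_0\mid X)$. The planner knows $\beta$ and the law of $X$, and $\beta(X)$ is not constant. Treatment $D\in\{0,1\}$ depends on $X$ and an independent random seed, and must satisfy $\Pr(D=1)=c$, where $0<c\le1/2$. Mean welfare is
$$EY_0+c\,E\beta(X)+c\,E[\beta(X)-E\beta(X)\mid D=1].$$
The first two terms give the welfare of a lottery. We call the last conditional expectation the *gain* of the rule. For $S\subseteq\{1,\dots,d\}$, define the score
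$$Z_S:=E[\beta(X)\mid X_S]-E\beta(X).$$

**Measurement costs:** Observing $X_j$ for one household, or *asking question $j$*, costs $v_j\ge0$. Write $v(S):=\sum_{j\in S}v_j$. If a fraction $p_j$ of the population is asked question $j$, the planner must satisfy
$$\sum_j p_jv_j\le B \tag{1}$$
for a given $B>0$.

**Conditions:** We consider three classes of models.

- **Condition N.** $X$ is jointly normal, with any covariance matrix, and $\beta$ is affine.
- **Condition A.** The $X_j$ are independent, and $\beta(X)=E\beta(X)+\sum_jZ_j$, where $Z_j$ is a mean-zero function of $X_j$.
- **Condition LC.** Condition A holds, and each nonzero $Z_j$ has a log-concave density.

Under A we have $Z_S=\sum_{j\in S}Z_j$. The $X_j$ may then be discrete, continuous or vector-valued, and no moment beyond the first is assumed.

## 3 Screening rules

An *interview* uses the seed and the answers so far either to choose another question or to stop and assign $D$. Let $G_I$ be the supremum of the gain over interviews that treat a fraction $c$ and satisfy (1).

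A *questionnaire* is an interview that asks a fixed set $S$ of a randomly chosen fraction of households and asks nothing of the rest. Treatment may depend on the answers and the seed in any way. Let $G_Q$ be the corresponding supremum. When the fraction is one, this is the design considered by Bhattacharya and Dupas. We allow smaller fractions because otherwise a small $B$ could exclude every question and make the comparison trivial.

Under condition A, a *funnel* is an interview given by a fixed sequence of disjoint sets of questions, each with a fixed threshold. It admits a random fraction of households, asks the sets in order, and drops a household as soon as the score of a set falls below its threshold. The survivors are treated. Let $G_F$ be the supremum over feasible funnels.

We always have $0<G_Q\le G_I<\infty$. The object of interest is
$$\Gamma(c):=\sup\frac{G_I}{G_Q},$$
where the supremum is over $d$, the costs, $B$, and all models in a class. A subscript on $\Gamma$ names the class.

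## 4 Small budget theory

In the theorems, $O(1)$ denotes a quantity bounded by an absolute constant for all $0<c\le1/2$.

### 4.1 Parametric Case

**Theorem 1** *Under condition N,*
$$\Gamma_N(c)=\log\log(1/c)+O(1).$$
*The lower bound is attained by funnels with independent covariates.*

**Proof.** Appendix. ■

During an interview the score follows a Brownian motion, with explained variance as its clock. A bound on the gain of every questionnaire shows that advancing this clock is expensive, so few households can be followed for long. This limits the drift of the score among those eventually treated.

### 4.2 Nonparametric Case

**Theorem 2** *(i) Under condition A,*
$$\Gamma_A(c)=\log_\varphi\log(1/c)+O(1).$$
*The lower bound is attained by funnels with binary covariates.*

*(ii) Under condition LC,*
$$\Gamma_{LC}(c)=\log_2\log(1/c)+O(1).$$
*The lower bound is again attained by funnels.*

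**Proof.** Appendix. ■

The leading coefficients on $\log\log(1/c)$ are therefore $1$ under N, about $1.44$ under LC, and about $2.08$ under A.

**The golden ratio:** Here is an informal account. Consider a funnel of binary questions, each worth one unit if passed, numbered backward from the last. Suppose $e^{t_j}$ households per recipient reach question $j$, and that its cost is about the most this volume permits. Its pass rate is $e^{-(t_j-t_{j-1})}$.

A questionnaire containing question $j$ can also reach about $e^{t_j}$ households per recipient. It finds enough who pass both $j$ and the cheaper question $j+1$ unless
$$t_{j+1}-t_{j-1}>t_j .$$
Holding every questionnaire to one unit thus forces Fibonacci growth of $t_j$. Since $t_j\le L$, there is room for about $\log_\varphi L$ stages. With log-concave scores, a questionnaire can collect part of a stage's value by lowering its threshold, and the recursion becomes a doubling.

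The main work is to show that arbitrary interviews obey the same bound. An interview may branch, and it may ask every household some expensive question even though each such question is rarely asked. Lemma 4 in the appendix handles this difficulty. It also yields a statement about each individual model.

**Theorem 3** *There is an absolute constant $C$ such that, under condition A, for all costs, all $B>0$ and all $0<c\le1/2$,*
$$G_I-G_F\le C\,G_Q\log\log\big(16+\log(1/c)\big).$$

**Proof.** Appendix. ■

So whenever interviews have an advantage of double logarithmic order, early rejection alone secures all but a vanishing share of it. We do not claim that the triple logarithm is sharp.

## 5 Scope of the results

**Interactions and dependence:** Neither half of condition A can simply be dropped. Let $X_0$ be free and uniform on $\{1,\dots,d\}$. Let $X_1,\dots,X_d$ be fair signs costing one each, with all covariates independent. Put $\beta(X)=X_{X_0}$ and $B=2c$.

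An interview that admits a fraction $2c$ and asks $X_0$ and then $X_{X_0}$ has gain one. A questionnaire with $k\ge1$ signs reaches a fraction at most $2c/k$, and has $E(Z_S)_+\le k/(2d)$. Its gain is at most $1/d$, so the ratio is at least $d$.

Now add $X_{d+1}:=X_{X_0}$ as a covariate costing $d$. A questionnaire containing it reaches at most $2c/d$ of the population, so its gain is also at most $1/d$. Here $\beta$ is linear, but the covariates are dependent.

**Minimizing expenditure:** Let a treatment cost one unit, and suppose $E\beta(X)\ge0$. If an interview treating a fraction $c$ raises the mean outcome above $EY_0$ by $b$, then some questionnaire with no greater total outlay raises it by at least $b/\Gamma(c)$, up to arbitrarily small error. Our theorems therefore also bound the ratio of costs per unit of benefit.

No such bound holds for the cost of reaching an exact target. Let $X_1$ be free, equal to $0$ with probability $\epsilon\in(0,1)$ and otherwise a fair sign. Let $X_2$ be an independent fair sign costing $1/\epsilon$, and put $\beta(X)=X_1+\epsilon X_2$. The target $EY_0+E\beta(X)_+$ requires treating exactly those with $\beta(X)>0$. An interview does this at total cost $1/2+1$. A questionnaire must ask everyone both questions and costs $1/2+1/\epsilon$.

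## 6 Conclusion

With independent additive effects, or linear effects in normal covariates, the largest advantage of sequential measurement is governed by the scarcity of the treatment. It is $\log_\varphi\log(1/c)$, $\log_2\log(1/c)$ or $\log\log(1/c)$, up to an additive constant, according to the class of distributions.

Two caveats apply. The additive constants in our proofs are large, so the theorems give no useful numerical bound at budgets such as $c=1/4$. We have also taken the model as known, leaving aside the error from estimating it on experimental data. Both matters, and the exact order in theorem 3, remain open.

## 7 Appendix

Below, $C$ is an absolute constant whose value may change. Besides Doob's maximal inequalities, we use three standard facts.

- **(F1)** For independent mean-zero $Z_j$, $E(\sum Z_j^2)^{1/2}\le C\,E|\sum Z_j|$ (Marcinkiewicz–Zygmund; see [4]).
- **(F2)** A continuous martingale $M$ starting at zero satisfies $E|M_\tau|\le C\,E\langle M\rangle_\tau^{1/2}$ for bounded stopping times $\tau$ (Burkholder–Davis–Gundy; see [14]).
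- **(F3)** A sum of independent variables with log-concave densities has a log-concave survival function, and is at least its mean with probability at least $1/e$ (see [12]).

### 7.1 Preliminary lemmas

In every proof of an upper bound, including lemmas 1 and 3–5, we rescale costs and outcomes so that
$$B=c,\qquad G_Q=1.$$
We fix a feasible interview, with gain $a$ and question probabilities $p_j$. Put $\bar v(S):=\max\{v(S),c\}$.

**Lemma 1** *Let $H$ be an event determined by $X_S$. Then*
$$E[Z_S\mid H]\le1\quad\text{if }\Pr(H)\ge\bar v(S), \tag{2}$$
$$E[Z_S1_H]\le2\max\{\bar v(S),\Pr(H)\}. \tag{3}$$
*Consequently*
$$\Pr(Z_S>1)<\bar v(S),\qquad E[Z_S;Z_S>1]\le2\bar v(S),\qquad E|Z_S|\le4\max\{v(S),1\}. \tag{4}$$

**Proof.** If $\Pr(H)\ge\bar v(S)$, survey a fraction $c/\Pr(H)$ and treat those in $H$. This questionnaire is feasible, which gives (2), and hence (3) in this case.

Otherwise survey a fraction $p=c/\bar v(S)$ and treat those in $H$, whose mass is some $c'<c$. Treat every other household independently with probability $\lambda=(c-c')/(1-c')\le1/2$. The gain is $(1-\lambda)pE[Z_S1_H]/c$, which gives (3).

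For (4), take $H=\{Z_S>1\}$ in (2) and (3), and then $H=\{Z_S>0\}$ in (3). ■

All three lower bounds use the following construction.

**Lemma 2** *Let $2\le j_0\le n$ and $0\le t_{j_0-1}<\dots<t_n\le L$, and put $s_j:=t_j-t_{j-1}$. Let condition A hold with questions $j_0,\dots,n$, and suppose $\Pr(Z_j\ge y_j)=e^{-s_j}$. Set $B=c$ and $v_j=j^{-2}e^{-t_j}$. Then*
$$G_F\ge\sum_jE[Z_j\mid Z_j\ge y_j].$$
*Write $R_i:=\sum_{j\ge i}Z_j$. For every $\gamma\ge0$ and $\theta>0$, a feasible questionnaire whose lowest-numbered question is $i$ has gain at most each of*
$$\gamma+v_i^{-1}E(R_i-\gamma)_+\qquad\text{and}\qquad\frac{\log(1/v_i)+\log Ee^{\theta R_i}}{\theta}. \tag{5}$$

**Proof.** Admit a fraction $c\exp(\sum_js_j)\le1$ and ask the questions in decreasing order, with thresholds $y_j$. A fraction $c$ survives. At most $ce^{t_j}$ reach question $j$, so the cost is at most $c\sum_{j\ge2}j^{-2}\le c$. This proves the first claim.

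The questionnaire reaches a fraction $p\le c/v_i$, and unsurveyed households contribute zero gain. Its gain is therefore at most $\gamma+(p/c)E(Z_S-\gamma)_+$. Conditional Jensen's inequality allows $Z_S$ to be replaced by $R_i$.

For the second bound, use $u_+\le e^{\theta u-1}/\theta$ and choose $\theta\gamma=\log(1/v_i)+\log Ee^{\theta R_i}-1\ge0$. ■

### 7.2 Proof of theorem 1

**Step 1: Embedding.** Let $V(S):=Var(Z_S)$. After the set $J$ has been asked, question $j$ reveals a standard normal innovation, unless its answer is already determined. The score moves by this innovation times $\pm\{V(J\cup\{j\})-V(J)\}^{1/2}$.

We can therefore generate the interview from a Brownian motion $W$. When $V(J\cup\{j\})>V(J)$, use as innovation the standardized increment of $W$ between these two times, with the appropriate sign. Otherwise use an auxiliary normal variable.

Let $\mathcal G_t$ be generated by the seed, the auxiliary variables and $W$ up to time $t$. The final explained variance $\tau$ is a bounded stopping time, $D$ is $\mathcal G_\tau$-measurable, and $a=E[W_\tau\mid D=1]$.

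**Step 2: Few interviews last long.** We claim that
$$\Pr(\tau>t)\le c/\bar\Phi(t^{-1/2}),\qquad t>0. \tag{6}$$
This is trivial if $\bar\Phi(t^{-1/2})<c$. Otherwise (4) shows that $V(S)>t$ implies $v(S)>\bar\Phi(t^{-1/2})$. The expected cost is at most $c$, so Markov's inequality gives (6).

Also $V(S)^{1/2}\le6\{1+v(S)\}$ by (4). With (6), this gives $E[\sqrt\tau;\tau>1]\le Cc$. Hence $E|W_\tau-W_{\tau\wedge1}|\le Cc$ by (F2). Put
$$f(t):=E[W_t\mid D=1]=E[W_{t\wedge\tau}\mid D=1].$$
Then $a\le f(1)+C$.

**Step 3: The drift among recipients.** Fix $t\in[0,1)$. For a deterministic step function $\theta$, let
$$\mathcal E:=\exp\Big(\int_t^1\theta\,dW-\tfrac12\int_t^1\theta^2\Big).$$
This has mean one and is independent of $\mathcal G_t$. Splitting according to whether $\tau\le t$ gives $E[\mathcal ED]\le c+\Pr(\tau>t)$. By Jensen's inequality,
$$\int_t^1\theta\,df-\tfrac12\int_t^1\theta^2\le\log\{1+\Pr(\tau>t)/c\}.$$
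Taking the supremum over $\theta$ shows that $f$ is absolutely continuous and that $K(t):=\frac12\int_t^1f'^2$ obeys the same bound. By (6) and the usual lower bound on the normal tail,
$$K(0)\le L+1,\qquad K(t)\le\frac1{2t}+\frac12\log\frac1t+C.$$

Let $t_*:=1/(2L)<1$. The Cauchy–Schwarz inequality gives $f(t_*)\le\{2t_*K(0)\}^{1/2}\le C$. Using $f'\le1/(2t)+tf'^2/2$ and integrating by parts,
$$f(1)-f(t_*)\le\frac12\log\frac1{t_*}+t_*K(t_*)+\int_{t_*}^1K(t)\,dt\le\log L+C.$$
This proves the upper bound.

**Step 4: Lower bound.** Here and in the later lower bounds we may assume that $L$ is large, since bounded $L$ is absorbed in $O(1)$. Apply lemma 2 with $j_0=2$, $t_j=j^2$ and $n=\lfloor\sqrt L\rfloor$. Let $Z_j$ be normal with variance
$$\sigma_j^2=\frac1{2(j+1)^2}-\frac1{2(j+2)^2}.$$
We have $\log(1/v_i)\le(i+1)^2$ and $Var(R_i)\le1/\{2(i+1)^2\}$. Optimizing $\theta$ in (5) gives $G_Q\le1$.

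Since $s_j=2j-1$, the normal quantile expansion gives
$$y_j=\sigma_j\sqrt{2s_j}\,\{1+O(j^{-1}\log j)\}=2/j+O(j^{-2}\log j).$$
Thus $G_F\ge2\log n-C\ge\log L-C$. ■

### 7.3 Reduction of interviews to thresholds

Condition A holds throughout this subsection. Given any history of the interview, the unasked covariates remain independent with their original laws. In particular, whether question $j$ is asked is independent of $X_j$. Define
$$m_j:=E\min\{Z_j^2,|Z_j|\},\qquad b_j:=E[Z_j;Z_j>8],$$
and write $m(S)$ and $b(S)$ for their sums over $S$.

**Lemma 3** *There is an absolute constant $M$ such that:*

*(i) $m(S)\le M$ whenever $v(S)\le1$;*

*(ii) $\sum_{j:p_j\le p}p_jm_j\le(2M+4)p$ for every $p\ge c$;*

*(iii) $\sum_jp_jb_j\le8c$.*

**Proof.** (i) Let $\Sigma:=(\sum_{j\in S}Z_j^2)^{1/2}$, and let $\Sigma_{-j}$ omit term $j$. By (4) and (F1), $E\Sigma\le C_0$ for an absolute constant $C_0$. Independence and Jensen's inequality give
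$$C_0\ge\sum_{j\in S}E\frac{Z_j^2}{|Z_j|+\Sigma_{-j}}\ge\sum_{j\in S}E\frac{Z_j^2}{|Z_j|+C_0}\ge\frac{m(S)}{1+C_0},$$
with $0/0:=0$.

(ii) Let $J:=\{j:m_j>(M+4)v_j\}$. By (4), $m_j\le4\max\{v_j,1\}$, so $m_j\le4$ on $J$. If $m(J)>M$, some $S\subseteq J$ has $M<m(S)\le M+4$. Then $v(S)\le1$, contradicting (i). So $J$ contributes at most $Mp$ to the sum. By (1), its complement contributes at most $(M+4)c$.

(iii) Now let $J:=\{j:b_j>4v_j\}$. By (4), $b_j\le2c$ on $J$. If $b(J)>4c$, some $S\subseteq J$ has $4c<b(S)\le6c\le3$, and so $\bar v(S)<b(S)/4$.

Let $H$ be the event that $Z_j>8$ for some $j\in S$. Then $\Pr(H)\le b(S)/8\le3/8$, and (3) gives $E[Z_S1_H]\le b(S)/2$. But independence and $EZ_j=0$ give
$$E[Z_S1_H]=\sum_{j\in S}b_j\prod_{i\in S\setminus\{j\}}\Pr(Z_i\le8)\ge\tfrac58b(S),$$
a contradiction. Hence $J$ contributes at most $4c$, and by (1) so does its complement. ■

We will also use the decomposition $Z_j=\zeta_j+\zeta_j'$, where $\zeta_j$ is $Z_j1\{|Z_j|\le1\}$ minus its mean. For any set $S$, the running sum of $\zeta_j$ over asked questions in $S$ is a martingale, and
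$$E\Big(\sum_{j\in S\text{ asked}}\zeta_j\Big)^2\le\sum_{j\in S}p_jm_j,\qquad E\sum_{j\in S\text{ asked}}|\zeta_j'|\le2\sum_{j\in S}p_jm_j. \tag{7}$$

The next lemma says that rarely asked questions cannot be used to select an unlikely pattern of scores. Controlling an algorithm through the probabilities with which it reads its inputs is an idea used by Schramm and Steif (2010). Here we need a bound that stays sharp for very rare events.

**Lemma 4** *Let $\mathcal S$ be a union of disjoint blocks of questions with $v(\mathcal S)\le1$. Let $p\ge c$ satisfy $p_j\le p$ on $\mathcal S$. Let $W$ be the vector of block sums of $\min\{Z_j,8\}$. Take $0<\delta\le1$ and Borel sets $H,H'$ such that $H'$ contains every point within sup-norm distance $3\delta$ of $H$. If $\Pr(W\in H')\le q\le1$, then*
$$\Pr(W\in H\mid D=1)\le C\,\frac pc\,q\,\Big(\delta^{-2}+\log\frac1q\Big).$$

**Proof.** The right side increases in $q$, so take $q=\Pr(W\in H')$, with $0\log(1/0):=0$. Call the answer to $j\in\mathcal S$ *large* if $|Z_j|>\delta$. This has probability at most $m_j/\delta^2$.

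**Step 1.** Say that a *disturbance* occurs if an asked question in $\mathcal S$ has a large answer, or if the running sum of asked $Z_j$ in some block leaves $[-\delta,\delta]$. Apply Doob's inequality to $\zeta$ in each block and Markov's inequality to $\zeta'$, both at level $\delta/2$. By (7),
$$\Pr(\text{disturbance})\le9\delta^{-2}\sum_{j\in\mathcal S}p_jm_j. \tag{8}$$

Let $\eta:=\delta^2/18$, and let $W^J$ denote the vector of block sums restricted to $J\subseteq\mathcal S$. Inequality (8) does not use feasibility, so it also applies to the rule that asks a fixed set $J$ of everyone. Therefore
$$\Pr(\|W^J\|_\infty\le\delta)\ge1/2\qquad\text{if }m(J)\le\eta.$$
Take such a $J$, a vector $z$ with $\|z\|_\infty\le2\delta$, and an event $F$ determined by the covariates in $\mathcal S\setminus J$. By independence,
$$\Pr(F,\ z+W^{\mathcal S\setminus J}\in H)\le2\Pr(F,\ W\in H'). \tag{9}$$

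**Step 2.** Follow the interview, writing $J$ for the questions in $\mathcal S$ asked so far, until the first of these events:

- (a) it stops;
- (b) it is about to ask $j\in\mathcal S$ with $m(J)+m_j>\eta$;
- (c) an answer that is not large takes a block sum outside $[-\delta,\delta]$;
- (d) it receives a large answer.

In cases (a)–(c), $m(J)\le\eta$ and the observed block sums are at most $2\delta$ in absolute value. By (9), the conditional probability of $W\in H$ given the history is then at most $2q$.

Case (a) with $D=1$ has probability at most $c$. By lemma 3(i), $\sum_{j\in\mathcal S}p_jm_j\le pM$. So case (b) has probability at most $pM/\eta$ by Markov's inequality, and case (c) has probability at most $9pM/\delta^2$ by (8). Together these cases contribute at most $Cpq/\delta^2$ to $\Pr(W\in H,D=1)$.

**Step 3.** For case (d), condition on the history just before question $j$ is asked, and use (9) with $F=\{|Z_j|>\delta\}$. Such histories have total probability at most $p_j$. Summing over $j$, case (d) contributes at most
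$$2p\,E[N1\{W\in H'\}],$$
where $N$ counts all $j\in\mathcal S$ with $|Z_j|>\delta$, asked or not. If $q>0$, Jensen's inequality and independence give
$$E[N\mid W\in H']\le\log Ee^N+\log(1/q)\le(e-1)M\delta^{-2}+\log(1/q).$$
Adding the contributions and dividing by $c$ proves the lemma. ■

Now group the questions by how often they are asked:
$$S_k:=\{j:\ e^{k^2}\le p_j/c<e^{(k+1)^2}\},\qquad 2\le k\le n:=\lfloor\sqrt L\rfloor .$$
The remaining questions form $S_0:=\{j:p_j<e^4c\}$. By (1) and $k^2\le L$,
$$\bar v(S_k\cup\dots\cup S_n)\le e^{-k^2}. \tag{10}$$

**Lemma 5** *There are a set $\mathcal K\subseteq\{2,\dots,n\}$ and thresholds $y_k\in(0,23]$, $k\in\mathcal K$, with $a\le\sum_{k\in\mathcal K}y_k+C$, such that the numbers*
$$s_k:=-\log\Pr(Z_{S_k}\ge y_k),\qquad T_k:=\sum_{i\in\mathcal K,\ i\le k}s_i$$
*satisfy*
$$T_k\le k^2+k^{3/2}\qquad\text{for all }k\in\mathcal K. \tag{11}$$

**Proof.** Write $E_1$ and $\Pr_1$ for expectation and probability given $D=1$. Put $W_k:=\sum_{j\in S_k}\min\{Z_j,8\}$.

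**Step 1: Discarding $S_0$ and the excess over 8.** Unasked terms have conditional mean zero. We use the Cauchy–Schwarz argument of O'Donnell and Servedio (2007), together with (7) and lemma 3(ii):
$$E[DZ_{S_0}]\le\Big(c\sum_{j\in S_0}p_jm_j\Big)^{1/2}+2\sum_{j\in S_0}p_jm_j\le Cc.$$
For $j\notin S_0$, splitting according to whether $j$ is asked gives
$$E[D(Z_j-8)_+]\le(p_j+c)b_j\le2p_jb_j.$$
By lemma 3(iii), $a\le C+\sum_kE_1W_k$.

**Step 2: Capping each block.** We use the stopping argument of Hoffmann-Jørgensen (1974). Fix an order on $S_k$. For any $S\subseteq S_k$, Doob's inequality, (4) and (10) show that the partial sums of $Z_j$ over $S$ reach $2$ with probability at most
$$E(Z_S-1)_+\le2e^{-k^2}.$$
The same bound holds for the smaller partial sums of $\min\{Z_j,8\}$.

Mark each successive time at which these truncated sums have risen by at least $2$ since the previous mark. Each such rise is less than $10$, so $W_k>10r$ requires at least $r$ marks. By independence,
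$$\Pr(W_k>10r)\le(2e^{-k^2})^r,\qquad r=1,2,\dots.$$
Lemma 4, applied to the single block $S_k$ with $\delta=1$, gives
$$\Pr\nolimits_1(W_k>10r+3)\le Ce^{(k+1)^2}rk^2(2e^{-k^2})^r.$$
Summing over $r\ge2$ yields $E_1(W_k-23)_+\le Ck^2e^{(k+1)^2-2k^2}$, which is summable in $k$. Hence
$$a\le C+E_1\sum_k\min\{W_k,23\}. \tag{12}$$

**Step 3: Bounding the cumulative rarity.** Let $\ell_i(y):=-\log\Pr(W_i\ge y)$, a nondecreasing function with values in $[0,\infty]$. Unconditionally, the variables $\ell_i(W_i)$ are independent, and each is stochastically at most a standard exponential. Put $\tau_k:=k^2+k^{3/2}$. The Chernoff bound for a sum of $k$ exponentials gives
$$\Pr\Big(\sum_{i=2}^k\ell_i(W_i)>\tau_k\Big)\le(e\tau_k/k)^ke^{-\tau_k}\le(2ek)^ke^{-\tau_k}.$$

Call $k$ *bad* if $\sum_{i=2}^k\ell_i(W_i-i^{-2})>\tau_k$. Apply lemma 4 to $S_2,\dots,S_k$, with $p=ce^{(k+1)^2}$ and $3\delta=k^{-2}$. Since the $\ell_i$ are monotone, the event in the last display can serve as $\{W\in H'\}$. Thus
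$$\Pr\nolimits_1(k\text{ is bad})\le Ck^4(2ek)^ke^{2k-k^{3/2}}.$$
Let $\kappa$ be the largest bad index, or zero if there is none. Then $E_1\kappa\le\sum_kk\Pr_1(k\text{ is bad})\le C$.

**Step 4: Choosing a realization.** Deleting the blocks $k\le\kappa$ from (12) costs at most $23E_1\kappa\le C$. So some realization $(w_k)$ of $(W_k)$, with its value of $\kappa$, satisfies
$$\sum_{k>\kappa}\min\{w_k,23\}\ge a-C.$$
Put $y_k:=\min\{w_k,23\}-k^{-2}$ and $\mathcal K:=\{k>\kappa:y_k>0\}$. Then $a\le\sum_{k\in\mathcal K}y_k+C$. Since $Z_{S_k}\ge W_k$, we have $s_k\le\ell_k(w_k-k^{-2})$. No index in $\mathcal K$ is bad, so (11) follows. ■

### 7.4 Proof of theorem 2

We record some consequences of lemma 5. Each $s_k$ is positive, since $Z_{S_k}$ has mean zero and $y_k>0$. By (11), $T_k\le2L$, and
$$T_k\ge t\ge0\quad\Longrightarrow\quad k^2\ge t-t^{3/4}. \tag{13}$$
Also, for nonempty $J\subseteq\mathcal K$,
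$$\sum_{k\in J}s_k\le(\min J)^2\quad\Longrightarrow\quad\sum_{k\in J}y_k\le1. \tag{14}$$
Indeed, the event that $Z_{S_k}\ge y_k$ for all $k\in J$ then has probability at least $e^{-(\min J)^2}$, so (10) and (2) apply.

**Part (i), upper bound.** Partition $\mathcal K$ into consecutive groups $r=1,\dots,R$. Group $r$ starts at the smallest unused index $k_r$. If $s_{k_r}>k_r^2$, it contains only that index and is called *oversized*. Otherwise it takes as many consecutive members of $\mathcal K$ as possible while the sum of their $s_k$ is at most $k_r^2$.

Call the sum of $y_k$ over a group its *value*. This is at most $23$ for an oversized group, and at most $1$ for any other, by (14).

Put $h_r:=T_{k_r}$ and $h_0:=0$. For $r<R$, the sum of $s_k$ from $k_r$ through $k_{r+1}$ exceeds $k_r^2$ by construction. With (13) and $k_r\ge r$, this gives
$$h_{r+1}>h_{r-1}+k_r^2\ge h_{r-1}+\max\{r^2,\ h_r-h_r^{3/4}\}.$$
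Let $U_r:=\varphi h_r+h_{r-1}$. Since $\varphi^2=\varphi+1$,
$$U_{r+1}\ge\varphi(U_r-h_r^{3/4})\ge\varphi U_r(1-U_r^{-1/4}). \tag{15}$$
Because $h_r\ge(r-1)^2$, there is an absolute $r_0$ with $h_r^{1/4}\ge\varphi^{24}$ for $r\ge r_0$. From that point $U_{r+1}\ge\frac32U_r$, so $\sum_{r\ge r_0}U_r^{-1/4}\le C$.

We claim that every group $r>r_0$ has value at most
$$\log_\varphi(U_r/U_{r-1})+CU_{r-1}^{-1/4}.$$
For a group that is not oversized, this follows from (15). For an oversized group, (11) gives
$$h_{r-1}\le h_r-s_{k_r}<k_r^{3/2}<h_r^{3/4}.$$
As $U_{r-1}\le\varphi^2h_{r-1}$, we get $U_r/U_{r-1}\ge h_r^{1/4}/\varphi\ge\varphi^{23}$, which proves the claim.

The first $r_0$ groups have total value at most $23r_0$. If there are further groups, their bounds telescope, with $U_{r_0}\ge1$ and $U_R\le2\varphi^2L$. In either case $a\le\log_\varphi L+C$.

**Part (i), lower bound.** In lemma 2 take
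$$t_j=\varphi^{j+2}-j,\qquad s_j=\varphi^j-1,\qquad n=\lfloor\log_\varphi L\rfloor-2.$$
Let $X_j$ be Bernoulli with mean $\epsilon_j:=e^{-s_j}$, and put $Z_j:=w_j(X_j-\epsilon_j)$ with $w_j:=1-2^{-j}$. For $\gamma=w_{i+1}$,
$$(R_i-\gamma)_+\le2\sum_{i\le j<l}X_jX_l+\sum_{j\ge i+2}X_j.$$
To check this, note that the left side vanishes if there is no success, or a single success at $i$ or $i+1$. Otherwise it is at most the number of successes, which the right side dominates.

Since $\varphi^i+\varphi^{i+1}=\varphi^{i+2}$, the right side has mean at most $C\exp(-\varphi^{i+2})$. The first bound in (5) is therefore at most
$$1-2^{-i-1}+Ci^2e^{-i}.$$
This is at most one for all $i\ge j_0$ if $j_0$ is a large absolute constant. Hence $G_Q\le1$, while
$$G_F\ge\sum_{j=j_0}^nw_j(1-\epsilon_j)\ge\log_\varphi L-C.$$

**Part (ii), upper bound.** Represent $k\in\mathcal K$ by the interval $I_k:=(T_k-s_k,T_k]$. These intervals partition an initial segment of $(0,2L]$. By (F3),
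$$\Pr(Z_{S_k}\ge\alpha y_k)\ge e^{-1-\alpha s_k},\qquad0\le\alpha\le1.$$

For $t\ge0$ put $\lambda(t):=\max\{4,t-t^{3/4}\}-2$. Let $\alpha_k$ be the proportion of $I_k$ lying in $(t,t+\lambda(t)]$. At most two of the $\alpha_k$ are strictly between zero and one. So the event that $Z_{S_k}\ge\alpha_ky_k$ whenever $\alpha_k>0$ has probability at least $e^{-\lambda(t)-2}$.

Every index involved satisfies $k^2\ge\lambda(t)+2$, by (13) and $k\ge2$. Hence (10) and (2) give $\sum_k\alpha_ky_k\le1$.

Set $u_0:=0$ and $u_{r+1}:=u_r+\lambda(u_r)$. Then $u_r\ge2r$, and $u_{r+1}\ge2u_r(1-Cu_r^{-1/4})$ for $r\ge1$. The sequence eventually grows geometrically, so the errors $u_r^{-1/4}$ are summable and $u_r\ge2^r/C$ for $r\ge1$. Thus at most $\log_2L+C$ intervals $(u_r,u_{r+1}]$ are needed to cover $(0,2L]$. Each contributes at most one to $\sum_ky_k$, so $a\le\log_2L+C$.

**Part (ii), lower bound.** In lemma 2 take $t_j=j^2$, $s_j=2j-1$ and $n=\lfloor\sqrt L\rfloor$. Let $X_j$ be standard exponential conditioned on $[0,s_j]$, and put
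$$Z_j:=w_j(X_j-EX_j),\qquad w_j:=(1-j^{-1/2})/j^2.$$
These variables have log-concave densities. The upper $e^{-s_j}$ quantile of $X_j$ is at least $s_j-\log2$, and $EX_j\le1$. So for any fixed $j_0$,
$$G_F\ge\sum_{j=j_0}^nw_j(s_j-2)=\log L+O(1).$$

Use the second bound in (5) with $\theta=2i^2$. For $i\le j\le2i$, bounding the integrand by its maximum gives
$$\log Ee^{\theta Z_j}\le(\theta w_j-1)_+s_j+\log(2s_j).$$
For $j>2i$ we have $\theta w_j\le1/2$, and comparison with an untruncated exponential gives $\log Ee^{\theta Z_j}\le2\theta w_j$. These last terms sum to $O(i)$.

If $w_j$ were $j^{-2}$, the main term would be at most
$$\sum_{j\ge i}(2i^2/j^2-1)_+(2j-1)=(2\log2-1)i^2+O(i).$$
For large $i$, the factor $1-j^{-1/2}$ reduces this series by at least $i^{3/2}/C$, as the terms $i\le j\le1.2i$ alone show. Truncating the series at $n$ can only reduce it further. Therefore
$$\log(1/v_i)+\log Ee^{\theta R_i}\le2i^2\log2-i^{3/2}/C+O(i\log i).$$
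With $j_0$ a large absolute constant, $G_Q\le\log2$. So $G_F/G_Q\ge\log_2L-C$. ■

### 7.5 Proof of theorem 3

Take $\mathcal K$ and the $y_k$ from lemma 5, and again put $I_k:=(T_k-s_k,T_k]$. We delete a few blocks so that the remaining thresholds form a feasible funnel.

**Step 1: The cost of a deletion.** For $t\ge16$, every $k$ whose interval meets $(t,2t]$ has $k^2\ge t/2$, by (13). By (14), the blocks whose intervals lie inside $(t,3t/2]$ have total value at most one. The same holds for $(3t/2,2t]$. At most three other intervals meet $(t,2t]$. Hence the blocks meeting $(t,2t]$ have total value at most $2+3\cdot23=71$.

Put $u_0:=2^{12}$ and $u_{r+1}:=u_r^{5/4}$. The blocks meeting $(0,2u_0]$ have total value at most $C$, by the same argument with pieces of length $4$. Delete these, and delete every block meeting some $(u_r,2u_r]$. Only $u_r\le2L$ matters, so the value deleted is at most $C\log\log(16+L)$.

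**Step 2: Feasibility.** For a retained $k$, choose $r$ with $2u_r<T_k\le2u_{r+1}$. The deleted intervals preceding $I_k$ cover $(u_r,2u_r]$, and
$$T_k^{3/4}\le2^{3/4}u_r^{15/16}\le u_r.$$
By (13), the sum $T_k'$ of $s_i$ over retained $i\le k$ therefore satisfies
$$T_k'\le T_k-u_r\le k^2.$$

Admit a fraction $c\exp(\sum_{k\text{ retained}}s_k)\le ce^{n^2}\le1$. Ask the retained blocks in decreasing order, with thresholds $y_k$. Exactly a fraction $c$ survives. A question $j\in S_k$ is put to a fraction $ce^{T_k'}\le ce^{k^2}\le p_j$, so (1) holds.

The gain of this funnel is at least the retained value, which is at least $a-C\log\log(16+L)$. Taking the supremum over interviews and undoing the normalization $G_Q=1$ completes the proof. ■
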